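\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Memory and accuracy in recursive estimation of shifts]
{Memory and accuracy in the recursive estimation of the shifts of a rough shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
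In the shape invariant model with random design, Fraysse estimates the translation parameters recursively at the rate $n^{-1/2}$, with no smoothness assumption on the symmetric periodic shape. We determine how far this rate can be improved by a procedure which reads the data once and keeps $m$ bits. We assume Gaussian noise, a known design density bounded above and below, and an unknown shape of known exact regularity $H\in(0,1)$: its energy at frequencies between $K$ and $2K$ is of order $K^{-2H}$. We find the minimax rate, up to logarithmic factors, for every such $H$ and every $m\geq C\log n$. With polylogarithmic memory it is $n^{-1/2}$ if $H\geq1/2$, although the full sample allows $n^{-3/(4H+2)}$, and it is $n^{-1/(2H+1)}$ if $H<1/2$. The memory needed to reach the full sample exponent is $n^{1/(2H+1)+o(1)}$ if $H\geq 1/4$, and jumps to $n^{1+o(1)}$ if $H<1/4$. For $H>1/2$ and $C\log n\leq m\leq (n/\log n)^{1/(2H+1)}$, the rate is $n^{-1/2}m^{H-1}$ up to constants.
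\end{abstract}

\maketitle

\section{INTRODUCTION}

Shape invariant models describe periodic signals which share one pattern, up to a translation, a scale and a height. With $p$ curves observed at common random times, they take the form
\begin{equation}\label{model}
Y_{i,j}=a_jf(X_i-\theta_j)+v_j+\veps_{i,j},\qquad 1\leq i\leq n,\quad 1\leq j\leq p.
\end{equation}
Extending the work of Bercu and Fraysse \cite{BF}, Fraysse \cite{F} estimates $\theta=(\theta_1,\dots,\theta_p)$ by a Robbins-Monro algorithm. The algorithm stores only $p$ numbers, and it requires no smoothness of the bounded symmetric shape $f$. It converges at the rate $n^{-1/2}$ under a moment condition on the noise, provided that the first Fourier coefficient of each curve is large enough.

For smooth shapes $n^{-1/2}$ is the right rate, and efficiency is studied by Gamboa \textit{et al.} \cite{GLM}, Vimond \cite{V} and Dalalyan \textit{et al.} \cite{DGT}. A rough shape, however, is easier to align than a smooth one. Arias-Castro and Zheng \cite{AZ} treat known templates, and they suggest that $n^{-1/2}$ is suboptimal for registration when the shape has a jump. Koike \cite{K} obtains the rate $n^{-3/4}$ for a small lag between two correlated Brownian motions observed with noise. These gains come from the fine details of the signal. When the shape is unknown, a recursive procedure has to learn these details and remember them. We ask how much of the gain is available with $m$ bits of memory.

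Inference with limited memory is surveyed in \cite{BOS}. Quan and Lin \cite{QL} determine the memory needed for one-pass nonparametric regression. Wu \textit{et al.} \cite{WWD} give the exact rate for a Gaussian mean, and in dimension one $O(\log n)$ bits suffice. In both works the cost comes from the dimension of the object to be estimated. Polynomial memory bounds are also known for detection and testing problems \cite{Sh}, \cite{DS}, \cite{DGKR}. Here the target has fixed dimension, and the whole cost comes from the nuisance function $f$. We know of no earlier work which gives the rate for the shift of a rough shape as a function of the memory.

Our main result is a lower bound for all one-pass procedures, under Gaussian noise, over the shapes of exact regularity $H\in(0,1)$. A multiscale Robbins-Monro algorithm, which uses $H$ and the design density, matches it up to logarithmic factors once $m\geq C\log n$. Three regimes appear. For $H\geq1/2$, it is optimal to spend the memory on the lowest frequencies, and any polynomial improvement on the rate of \cite{F} needs polynomial memory. For $H<1/2$, it is better to keep a small sketch of very high frequencies, and $O(\log n)$ bits already give a polynomial improvement. For $H<1/4$ and large $m$, it becomes optimal to store raw observations.

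Section 2 fixes the hypotheses and the class of procedures. The lower bound is stated in Section 3. Section 4 gives the algorithm and the resulting minimax rates. The proofs occupy Sections 5 and 6, and Section 7 checks that our random shape satisfies the hypotheses.

\section{MODEL AND HYPOTHESES}

We consider \eqref{model} with $p\geq2$ fixed. The errors are independent, centered, independent of the $X_i$, with variances $\sigma_j^2>0$. Put
$$\varphi_k(x)=\sqrt2\cos(2\pi kx),\qquad \psi_k(x)=\sqrt2\sin(2\pi kx).$$
The letter $K$ always denotes an element of $\{1,2,4,\dots\}$, and $B_K=\{K,\dots,2K-1\}$ is called a band. Fix $0<H<1$ and $A\geq1$.

\begin{itemize}
\item[$(\cH_1)$] The $X_i$ are independent with a known density $g$ on $[-1/2,1/2]$, and $0<g_-\leq g\leq g_+<\infty$ on this interval.
\item[$(\cH_2)$] The shape is $f=\sum_{k\geq1}c_k\varphi_k$, with $|f|\leq A$ and, for every $K$,
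$$A^{-1}K^{-2H}\leq\sum_{k\in B_K}c_k^2\leq AK^{-2H}.$$
\item[$(\cH_3)$] We have $a_1=1$, $\theta_1=0$ and, for all $j$, $|\theta_j|\leq1/5$, $A^{-1}\leq|a_j|\leq A$ and $|v_j|\leq A$.
\end{itemize}

As in \cite{F}, the shape is symmetric, bounded, periodic and centered, with $c_1\neq0$. For large $A$, examples include the Weierstrass function $\sum_KK^{-H}\varphi_K$ and, when $H=1/2$, the square wave. Some lower bound on the energy is needed to go beyond $n^{-1/2}$, since the class would otherwise contain a pure cosine.

A \emph{procedure with $m$ bits}, $m\geq1$, consists of a fixed initial state $M_0$, a recursion
\begin{equation}\label{rec}
M_i=F_i(M_{i-1},X_i,Y_{i,1},\dots,Y_{i,p})\in\{0,1\}^m,
\end{equation}
and an estimator $\wh\theta$ which is a function of $M_n$. All these maps are arbitrary measurable maps. They may depend on $n$ and may use fresh independent randomness. We count bits because a single real number can encode the whole sample. The algorithm of \cite{F}, run with a precision polynomial in $n$, has $m=O(\log n)$. We allow $m=\infty$, in which case $M_i$ is the whole past.

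For a given law of the errors, the \emph{minimax error} $\rho(n,m)$ is the infimum of the $x>0$ for which some procedure with $m$ bits satisfies
$$\dP\Big(\max_j|\wh\theta_j-\theta_j|>x\Big)\leq\frac14$$
for all $(f,a,\theta,v)$ obeying $(\cH_2)$ and $(\cH_3)$. Let $\kappa=n^{1/(2H+1)}$. For $1\leq m\leq n$, define
\begin{equation}\label{J}
J(n,m)=\begin{cases}
n\,(m\wedge\kappa)^{2-2H}&\text{if }1/2\leq H<1,\\[1mm]
\kappa^2\,(m\wedge\kappa)&\text{if }1/4<H<1/2,\\[1mm]
n^2m\,(m\vee\kappa)^{-4H}+(nm)^{2/(4H+1)}&\text{if }0<H\leq1/4,
\end{cases}
\end{equation}
and put $J(n,m)=J(n,n)$ for $m>n$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $H$, $A$, $p$, $g_\pm$ and the $\sigma_j$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

\section{LOWER BOUND FOR THE TRANSLATION PARAMETERS}

\begin{thm}\label{lower}
Assume $(\cH_1)$ to $(\cH_3)$, with Gaussian errors and $A\geq A_0(H)$. Then, for $n$ large enough and all $1\leq m\leq\infty$,
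$$\rho(n,m)\gtrsim\frac{1}{\sqrt{J(n,m)}\,(\log n)^{\beta}},$$
where $\beta=5$ if $H\leq1/4$, $\beta=1$ if $H=1/2$, and $\beta=0$ otherwise.
\end{thm}

The bound comes from the random shape with independent coefficients
\begin{equation}\label{prior}
c_k\sim\cN(0,K^{-2H-1}),\qquad k\in B_K,
\end{equation}
a symmetric periodic analogue of fractional Brownian motion. Take $a_j=1$, $v_j=0$ and $\theta_j=(j-1)/(10p)$. For $0<\delta\leq1/10$, let $\theta'$ be obtained from $\theta$ by adding $\delta$ to the last coordinate. Denote by $P$ and $P'$ the laws of $M_n$ under $\theta$ and $\theta'$, averaged over \eqref{prior}.

\begin{thm}\label{tv}
Assume $(\cH_1)$, with Gaussian errors. For every deterministic procedure with $m$ bits, the total variation distance satisfies $\mathrm{TV}(P,P')\lesssim\sum_Kd_K$, where
\begin{align}
d_K&=\delta\sqrt{n\,(m\wedge K)\,K^{1-2H}}&&\text{if }K\leq\kappa,\label{dlow}\\
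d_K&=K^{-2H}\sqrt{m\wedge K\wedge n}\,\Big(\delta n+(1\wedge K\delta)\sqrt{n\Lambda_K/K}\Big)&&\text{if }K>\kappa,\label{dhigh}
\end{align}
and $\Lambda_K=\log(2K)\log^2(2n)$.
\end{thm}

\begin{rem}
If the band $B_K$ of $f$ were known, it would carry a Fisher information of order $nK^{2-2H}$. For $m<K\leq\kappa$, the square of \eqref{dlow} corresponds to the fraction $m/K$ of this information. This cannot be proved for each $f$ separately, since a procedure may have one particular shape built in. Nor is it enough to cut the stream once, since each half can learn the band by itself. We cut it into blocks of length $K^{2H+1}$, which is the time needed to learn the band.
\end{rem}

\section{ESTIMATION OF THE TRANSLATION PARAMETERS}

The curves are processed separately and in parallel, so we drop the index $j$. Given a band $B_K$ and a current estimate $t$, consider the vectors
$$\cC_i=\frac{Y_i}{g(X_i)}\big(\varphi_k(X_i-t)\big)_{k\in B_K},\qquad
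\cS_i=\frac{Y_i}{g(X_i)}\big(\psi_k(X_i-t)\big)_{k\in B_K}.$$
A \emph{step} reads $2N$ new observations. The first $N$ produce a \emph{template} $\wh\mu$, that is, an unbiased estimate of $\dE[\cC_i]$ with a short description. Over the last $N$, we accumulate one scalar sum and replace $t$ by
\begin{equation}\label{step}
t'=\Pi\Big(t+\frac{\gamma K^{2H-1}}{N}\sum_i\langle\wh\mu,\cS_i\rangle\Big),
\end{equation}
where $\Pi$ is the projection on $[-1/4,1/4]$ and $\gamma$ is a small constant. For $K=1$, this is a batch form of the update of \cite{F}, with $\wh\mu$ in place of the sign of $ac_1$.

The initial value is $t_0=(2\pi)^{-1}\arctan(\ov\cS/\ov\cC)$, or $0$ if $\ov\cC=0$. Here the averages are taken over the first $\lfloor n/2\rfloor$ observations, with $K=1$ and $t=0$. We then choose a top frequency $\ov K=2^{\ov\ell}\leq n^2$ and an integer constant $r$. For $\ell=0,\dots,\ov\ell$, we perform $r$ steps with
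\begin{equation}\label{sched}
K=2^\ell,\qquad N=\Big\lfloor\frac{n}{8r(\ov\ell-\ell+1)^2}\Big\rfloor.
\end{equation}
These steps use fewer than $n/2$ observations. Put $q=n\wedge\lfloor m/(C_1\log n)\rfloor$, with $C_1$ a large constant. We use one of three templates.

\begin{itemize}
\item[(a)] \emph{Sketch.} Draw independent vectors $s_1,\dots,s_q\in\{-1,1\}^K$, each with four-wise independent uniform coordinates. Accumulate the $\langle s_l,\ov\cC\rangle$, where $\ov\cC$ is the average of the $N$ vectors $\cC_i$. Put $\wh\mu=q^{-1}\sum_l\langle s_l,\ov\cC\rangle s_l$.
\item[(b)] \emph{Subsample.} Store $q\wedge N$ pairs $(X_i,Y_i/g(X_i))$, and let $\wh\mu$ be the average of the corresponding $\cC_i$.
\item[(c)] \emph{Rounding.} Split $B_K$ into $\lceil K/q\rceil$ groups of at most $q$ frequencies, and give each group in turn an equal share of the $N$ observations. Average the coordinates of the $\cC_i$ in that group. Round each average to an adjacent multiple of $K^{-H-1/2}$, independently at random and without bias, and store the resulting integer in unary.
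\end{itemize}

Template (a) is the sketch of Alon \textit{et al.} \cite{AMS}. Comparing a stored subsample with the rest of the stream is the device of \cite{DGKR}. Unbiased rounding with a variable length code is used, for instance, in \cite{QSGD}.

\begin{thm}\label{upper}
Assume $(\cH_1)$ to $(\cH_3)$. The errors need not be Gaussian. For $n$ large enough and all $m\geq C_1\log n$,
\begin{equation}\label{up1}
\rho(n,m)\lesssim J(n,m/\log n)^{-1/2}.
\end{equation}
If moreover $H>1/2$ and $m\leq(n/\log n)^{1/(2H+1)}$, then
\begin{equation}\label{up2}
\rho(n,m)\lesssim n^{-1/2}m^{H-1}.
\end{equation}
\end{thm}

Substituting in \eqref{J}, we obtain the following from Theorems \ref{lower} and \ref{upper}.

\begin{cor}
Under the assumptions of Theorem \ref{lower}, let $m\geq C_1\log n$. Then $\rho(n,m)$ equals $J(n,m)^{-1/2}$ up to powers of $\log n$. In particular:
\begin{itemize}
\item[(i)] If $m$ is bounded by a power of $\log n$, then, up to powers of $\log n$, the minimax error is $n^{-1/2}$ for $H\geq1/2$ and $n^{-1/(2H+1)}$ for $H<1/2$.
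\item[(ii)] If $m=\infty$, then, up to powers of $\log n$, it is $n^{-3/(4H+2)}$ for $H\geq1/4$ and $n^{-2/(4H+1)}$ for $H<1/4$.
\item[(iii)] For $b>0$, the exponent in (ii) is attained with $m=\lceil n^b\rceil$ if and only if $b\geq1/(2H+1)$ when $H\geq1/4$, and if and only if $b\geq1$ when $H<1/4$.
\item[(iv)] If $H>1/2$ and $m\leq(n/\log n)^{1/(2H+1)}$, then $\rho(n,m)\asymp n^{-1/2}m^{H-1}$.
\end{itemize}
\end{cor}

\begin{rem}
At the Brownian value $H=1/2$, the error is $(nm)^{-1/2}$, up to logarithms, until $m=\sqrt n$. It thus moves from the rate of \cite{F} to the rate found in \cite{K} for the lead-lag model. We do not determine the exact logarithmic factors in general, nor do we treat adaptation to $H$.
\end{rem}

\section{PROOFS OF THE LOWER BOUNDS}

\subsection{Two Gaussian lemmas}
Both are standard. The first is the Gaussian case of the bound on quantized Fisher information of Barnes \textit{et al.} \cite{BHO}.

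\begin{lem}\label{quant}
Let $\zeta$ be a standard Gaussian vector, $W$ a function of $\zeta$ with at most $2^m$ values, $B$ a matrix and $b=\dE[B^T\zeta|W]$. Then $\dE[bb^T]\preceq B^TB$ and $\dE|b|^2\leq2m\|B^TB\|$.
\end{lem}

\begin{proof}
The first claim is Jensen's inequality. For an event $E$ and $z=\dE[\zeta|E]$, we have
$e^{|z|^2}\leq\dE[e^{\langle z,\zeta\rangle}|E]\leq e^{|z|^2/2}/\dP(E)$.
Hence $\dE|\dE[\zeta|W]|^2$ is at most twice the entropy of $W$, and so at most $2m$.
\end{proof}

\begin{lem}\label{max}
Let $R\sim\cN(0,\Sigma)$. Let $(Q_u)$ be at most $2^m$ positive semidefinite matrices with $\|Q_u\|\leq x$ and $\tr Q_u\leq2mx$. Then $\dE[\max_uR^TQ_uR]\leq8mx\|\Sigma\|$.
\end{lem}

\begin{proof}
Let $y=1/(4x\|\Sigma\|)$. As $-\frac12\log(1-2z)\leq2z$ on $[0,1/4]$, we have
$\log\dE[\exp(yR^TQ_uR)]\leq2y\tr(Q_u\Sigma)\leq m$.
Summing the exponential moments over $u$ and applying Jensen's inequality gives the bound $2m/y$.
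\end{proof}

\subsection{Reduction to one band}
We pass from $\theta$ to $\theta'$ by shifting the bands of the last curve one at a time, in increasing order. For almost every $f$, the resulting regression functions converge in $L^2$, so the laws of the data converge in total variation. It therefore suffices to show that shifting the band $B_K$ moves the law of $M_n$ by $O(d_K)$.

Condition on all the other bands. Their contribution to $Y_{i,j}$ is then a fixed function of $X_i$, which we absorb in the maps $F_i$. We also divide the $j$-th curve by $\sigma_j$. Put
$$\lambda=K^{-2H-1},\qquad\alpha=1\wedge K\delta,\qquad c=(c_k)_{k\in B_K}\sim\cN(0,\lambda\,\mathrm{Id}).$$
Let $\omega_k\in[0,2\pi)$ be the residue of $2\pi k\delta$ modulo $2\pi$. On $B_K$, we have $\omega_k\leq4\pi\alpha$. This sequence wraps around at most $2K\delta$ times, so its total variation is at most $6\pi K\delta$. For $0\leq s\leq1$, define the $p\times K$ matrices
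$$\Phi(x)_{j,k}=\frac{\sqrt2}{\sigma_j}\cos\big(2\pi k(x-\theta_j)-s\omega_k\mathbf 1_{\{j=p\}}\big),\qquad\Psi(x)=\partial_s\Phi(x),$$
and write $\Phi_i=\Phi(X_i)$, $\Psi_i=\Psi(X_i)$. Under $\dP_s$, the procedure receives $X_i$ and $Y_i=\Phi_ic+\veps_i$, with $\veps_i$ standard Gaussian in $\dR^p$. It is enough to prove that, for every set $E$ of states and every $s$,
\begin{equation}\label{goal}
|\partial_s\dP_s(M_n\in E)|\lesssim d_K.
\end{equation}

From now on $s$ is fixed. Distinct frequencies are orthogonal and $g\leq g_+$, so
\begin{equation}\label{basic}
\|\Phi_i\|_F^2\lesssim K,\quad\|\dE[\Phi_i^T\Phi_i]\|\lesssim1,\quad
\|\Psi_i\|_F^2\lesssim\alpha^2K,\quad\|\dE[\Psi_i^T\Psi_i]\|\lesssim\alpha^2.
\end{equation}
We also have
\begin{equation}\label{diag}
\dE\|\Phi_i\Psi_i^T\|_F^2\lesssim\alpha^2K+K^2\delta^2.
\end{equation}
Indeed, only the entries $(j,p)$ of $\Phi(x)\Psi(x)^T$ can be nonzero. Each of them is a constant plus $K$ sinusoids with distinct frequencies $2k$ and amplitudes $O(\alpha)$. The constant vanishes for $j=p$. For $j<p$, it equals
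$$\frac1{\sigma_j\sigma_p}\,\mathrm{Im}\sum_{k\in B_K}\omega_ke^{-\mathrm is\omega_k}e^{2\pi\mathrm ik(\theta_j-\theta_p)}.$$
Since $1/(10p)\leq\theta_p-\theta_j\leq1/10$, the partial sums of the last factor are bounded. Summation by parts then bounds the constant by $O(K\delta)$, which proves \eqref{diag}.

For a time interval $I$, let $G_I=\sum_{i\in I}\Phi_i^T\Phi_i$ and $G'_I=\sum_{i\in I}\Psi_i^T\Psi_i$. We use the following consequence of the matrix Chernoff inequality \cite[Theorem 1.1]{T}. If $G$ is a sum of independent positive semidefinite $K\times K$ matrices of norm at most $b$, then $\dP(\|G\|\geq x)\leq Ke^{-x/b}$ for $x\geq e^2\|\dE[G]\|$. With \eqref{basic}, this gives
\begin{equation}\label{gram}
\big(\dE\|G_I\|^2\big)^{1/2}+\alpha^{-2}\big(\dE\|G'_I\|^2\big)^{1/2}\lesssim|I|+K\log(2K).
\end{equation}

Next, we split the noise in the usual way as $\veps_i=(\xi_i+\zeta_i)/\sqrt2$, with independent standard Gaussian vectors $\xi_i$ and $\zeta_i$. Set $Z_i=\Phi_ic+\xi_i/\sqrt2$, so that $Y_i=Z_i+\zeta_i/\sqrt2$, and
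$$U_I=\sum_{i\in I}\Phi_i^T\xi_i,\quad V_I=\sum_{i\in I}\Psi_i^T\zeta_i,\quad T_I=\langle U_I,V_I\rangle,\quad R_I=c-\sqrt2\lambda U_I.$$
We omit the subscript when $I=\{1,\dots,n\}$. Differentiating the Gaussian likelihood, and using that $\zeta_i-\xi_i$ is centered and independent of $c$ and of the data, we get
\begin{equation}\label{score}
\partial_s\dP_s(M_n\in E)=\sqrt2\,\dE\big[\mathbf 1_E(M_n)\langle c,V\rangle\big].
\end{equation}
The proof rests on the decomposition
\begin{equation}\label{split}
\langle c,V_I\rangle=\langle R_I,V_I\rangle+\sqrt2\lambda T_I.
\end{equation}
Given $(X_i)_{i\in I}$, the covariance of $R_I$ with $Z_i$ is $\lambda\Phi_i^T-\lambda\Phi_i^T=0$ for each $i\in I$. By joint Gaussianity,
\begin{equation}\label{indep}
\text{given }(X_i,Z_i,\zeta_i)_{i\in I},\qquad R_I\sim\cN(0,\lambda\,\mathrm{Id}+2\lambda^2G_I).
\end{equation}

Finally, we use the \emph{rectangle property} of communication complexity. Fix $c$, and cut the time axis into consecutive intervals. The triples $(X_i,\xi_i,\zeta_i)$ are independent. The event that the states at the cuts take prescribed values is an intersection of events, one for the triples of each interval. Hence, given $c$ and these states, the intervals remain independent, and the law of each one depends only on $c$ and on the states at its two ends.

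\subsection{What the memory retains of the quadratic term}
The next proof decomposes time along a binary tree, as in the information transfer method \cite{PD}.

\begin{lem}\label{ustat}
Let $I$ be an interval with $|I|\leq L$, and let $M^-$ and $M^+$ be the states before and after $I$. Then
$$\dE\big[\dE[T_I|c,M^-,M^+]^2\big]\lesssim\alpha^2(m\wedge K\wedge L)\,L\,\big(L+K\log(2K)\log^2(2L)\big)+LK^2\delta^2.$$
\end{lem}

\begin{proof}
We fix $c$ and $M^-$, which are independent of the triples in $I$. The terms $\xi_i^T\Phi_i\Psi_{i'}^T\zeta_{i'}$ of $T_I$ are pairwise orthogonal. By \eqref{diag}, those with $i=i'$ have total second moment $O(L\alpha^2K+LK^2\delta^2)$, which is within the claimed bound. By \eqref{basic}, the others have total second moment $O(\alpha^2KL^2)$. Since $KL\leq(K\wedge L)(L+K)$, this settles the case $m\geq K\wedge L$.

Otherwise, halve $I$ repeatedly until only singletons remain. The intervals at depth $d$ are disjoint, with length at most $\lceil L2^{-d}\rceil$. Each pair $i\neq i'$ is separated exactly once. The off-diagonal part of $T_I$ is therefore $\sum_d(T_d+T'_d)$, where
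$$T_d=\sum\langle U_{I_1},V_{I_2}\rangle,\qquad T'_d=\sum\langle V_{I_1},U_{I_2}\rangle,$$
and the sums run over the intervals of depth $d$ which are split, into a left half $I_1$ and a right half $I_2$.

Fix $d$. Condition on $M^+$ and on the states at the ends of all these halves. By the rectangle property, the conditional expectation of $\langle U_{I_1},V_{I_2}\rangle$ is $\langle\ov U,\ov V\rangle$, where $\ov U$ and $\ov V$ are the expectations of $U_{I_1}$ and $V_{I_2}$ given the two end states of their own interval. Given the past up to the end of $I_1$, the vector $\ov V$ is centered, and its covariance is at most $\Cov(V_{I_2})$, whose norm is $O(\alpha^2|I_2|)$. Consequently, the variables $\langle\ov U,\ov V\rangle$ attached to different intervals are orthogonal, and
$$\dE\langle\ov U,\ov V\rangle^2\lesssim\alpha^2|I_2|\,\dE|\ov U|^2.$$
To bound $\dE|\ov U|^2$, condition also on $(X_i,\zeta_i)_{i\in I_1}$. For each entry state, the exit state of $I_1$ is then a function of $(\xi_i)_{i\in I_1}$. Jensen's inequality and Lemma \ref{quant} give $\dE|\ov U|^2\leq2m\,\dE\|G_{I_1}\|$. Summing over the intervals, we deduce from \eqref{gram} and Jensen's inequality that
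$$\dE\big[\dE[T_d|M^+]^2\big]\lesssim\alpha^2mL\big(L2^{-d}+K\log(2K)\big).$$
The same bound holds for $T'_d$, with the roles of $(\Phi,\xi)$ and $(\Psi,\zeta)$ exchanged. There are $O(\log(2L))$ depths, and the triangle inequality in $L^2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{tv}}
We establish \eqref{goal} in three cases.

\emph{Case $K>\kappa$.} Both $M_n$ and $V$ are functions of $(X_i,Z_i,\zeta_i)_{i\leq n}$. By \eqref{indep}, we have $\dE[\mathbf 1_E(M_n)\langle R,V\rangle]=0$. Thus \eqref{score} equals $2\lambda\dE[\mathbf 1_E(M_n)T]$. By Lemma \ref{ustat} with $L=n$, its absolute value is at most a constant times
$$\lambda\alpha\sqrt{(m\wedge K\wedge n)\,n\,(n+K\Lambda_K)}+\lambda\sqrt n\,K\delta\lesssim d_K.$$

\emph{Case $K\leq\kappa$ and $m\geq K$.} By \eqref{basic}, $\dE\langle c,V\rangle^2\lesssim\lambda nK\alpha^2\leq d_K^2$, and we apply the Cauchy-Schwarz inequality to \eqref{score}.

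\emph{Case $m<K\leq\kappa$.} Here $n\lambda\geq1$. Cut the stream into at most $2n\lambda$ blocks of length at most $L=\lceil1/\lambda\rceil$. Since $H>0$,
\begin{equation}\label{KL}
K\log(2K)\log^2(2L)\lesssim L.
\end{equation}
For a block $I$ with end states $M^\pm$, put $D_I=\dE[\langle c,V_I\rangle|c,M^-,M^+]$. By the rectangle property, we may replace $\langle c,V\rangle$ by $\sum_ID_I$ in \eqref{score}. Since $V_I$ is centered and independent of $c$ and of the past, the $D_I$ are martingale differences. Hence
\begin{equation}\label{sumD}
|\partial_s\dP_s(M_n\in E)|^2\leq2\sum_I\dE[D_I^2].
\end{equation}
Write $D_I=D_I^1+D_I^2$ according to \eqref{split}. Lemma \ref{ustat} and \eqref{KL} give
$$\dE[(D_I^2)^2]\lesssim\lambda^2(\alpha^2mL^2+LK^2\delta^2)\lesssim mK^2\delta^2.$$

For $D_I^1$, the difficulty is that $M^-$ depends on $c$. Fix a state $u$ and the values of $(X_i,Z_i)_{i\in I}$, and run the procedure through $I$ starting from $u$. The exit state $W_u$ is a function of $(\zeta_i)_{i\in I}$. Taking expectations over these variables only, define
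$$b_u=\dE[V_I|W_u],\qquad Q_u=\dE[b_ub_u^T].$$
The matrix $Q_u$ is a function of $u$ and $(X_i,Z_i)_{i\in I}$ alone. By Lemma \ref{quant}, $\|Q_u\|\leq\|G'_I\|$ and $\tr Q_u\leq2m\|G'_I\|$.

Now $(\zeta_i)_{i\in I}$ is independent of $(c,M^-,(X_i,\xi_i)_{i\in I})$, and these variables determine $R_I$ and $(Z_i)_{i\in I}$. The expectation of $\langle R_I,V_I\rangle$ given these variables and $M^+$ is therefore $\langle R_I,b_{M^-}\rangle$. By Jensen's inequality,
$$\dE[(D_I^1)^2]\leq\dE\big[R_I^TQ_{M^-}R_I\big]\leq\dE\Big[\max_uR_I^TQ_uR_I\Big].$$
The last expression does not involve $M^-$, so \eqref{indep} and Lemma \ref{max} apply. With \eqref{gram} and \eqref{KL}, they yield
$$\dE[(D_I^1)^2]\leq8m\,\dE\big[\|G'_I\|(\lambda+2\lambda^2\|G_I\|)\big]\lesssim m\alpha^2\leq mK^2\delta^2.$$
Hence \eqref{sumD} is $O(n\lambda mK^2\delta^2)=O(d_K^2)$. \qed

\subsection{Proof of Theorem \ref{lower}}
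The $d_K$ depend on $m$ only through $m\wedge n$, so we may take $m\leq n$ when summing them. Put $m_*=m\wedge\kappa$ and $J=J(n,m)$. Since $n=\kappa^{2H+1}$, we have $\kappa^2m_*\leq J$ in all three cases of \eqref{J}. Choose
$$\delta=\eta J^{-1/2}(\log n)^{-\beta},$$
with $0<\eta<1$ a constant. For large $n$, we have $n^{-3}\leq\delta\leq1/10$. Summing geometric series, we find
$$\sum_{K\leq\kappa}d_K\lesssim\begin{cases}
\delta\sqrt{n}\,m_*^{1-H}&\text{if }H>1/2,\\
\delta\sqrt{nm_*}\,\log n&\text{if }H=1/2,\\
\delta\kappa\sqrt{m_*}&\text{if }H<1/2.\end{cases}$$
Each of these bounds is $O(\eta)$.

Suppose that $H>1/4$, and let $h=1\wedge(2H-1/2)$. For $K>\kappa$, we have $m\wedge K\wedge n\leq m_*(K\wedge n)/\kappa$ and $(K\wedge n)/n\leq(K/n)^h$. Using $1\wedge K\delta\leq K\delta$, we obtain
$$\sum_{K>\kappa}d_K\leq\delta n\sqrt{\frac{m_*}{\kappa}}\sum_{K>\kappa}K^{1/2-2H}\Big(1+(K/n)^{h/2}\sqrt{\Lambda_K}\Big)\lesssim\delta\kappa\sqrt{m_*}\leq\eta,$$
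because $1/2-2H+h/2<0$ and $(\kappa/n)^{h/2}(\log n)^{3/2}$ is bounded.

Suppose now that $H\leq1/4$. The first part of \eqref{dhigh} contributes
$$\delta n\sum_{K>\kappa}K^{-2H}\sqrt{m\wedge K}\lesssim\delta n\sqrt m\,(m\vee\kappa)^{-2H}\log n\leq\eta.$$
For the second part, $(1\wedge K\delta)K^{-2H-1/2}$ is at most $\delta^{2H+1/2}$ for each of the $O(\log n)$ values $K\leq1/\delta$, and it decreases geometrically afterwards. This part therefore contributes at most a constant times
$$\sqrt{nm}\,\delta^{2H+1/2}(\log n)^{5/2}\leq(\delta\sqrt J)^{2H+1/2}(\log n)^{5/2}\leq\sqrt\eta.$$

In all cases, Theorem \ref{tv} gives $\mathrm{TV}(P,P')\leq1/4$ for $\eta$ small enough. For a randomized procedure, this holds for every value of its random inputs. Hence any test between $\theta$ and $\theta'$ based on $\wh\theta$ has error probabilities summing to at least $3/4$.

By Section 7, the shape \eqref{prior} satisfies $(\cH_2)$ with probability at least $9/10$ when $A\geq A_0(H)$. If $\rho(n,m)<\delta/2$, then choosing whichever of $\theta_p$ and $\theta'_p$ is nearer to $\wh\theta_p$ gives a test whose error probabilities sum to at most $2(1/4+1/10)<3/4$. Therefore $\rho(n,m)\geq\delta/2$. \qed

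\section{PROOFS OF THE UPPER BOUNDS}

We work first in exact arithmetic, and count the bits in Section \ref{bits}.

\subsection{One step}
Condition on the past and put $\Delta=\theta-t$. The means $\mu$ and $\nu$ of $\cC_i$ and $\cS_i$ have coordinates
$$\mu_k=ac_k\cos(2\pi k\Delta),\qquad\nu_k=ac_k\sin(2\pi k\Delta).$$
Since $\dE[Y_i^2|X_i]$ and $1/g$ are bounded, both covariance matrices have norm $O(1)$. Assume that $|\Delta|\leq1/(16K)$, so that $4\pi k|\Delta|\leq\pi/2$ on $B_K$. By $(\cH_2)$ and $(\cH_3)$,
$$\langle\mu,\nu\rangle=\frac{a^2}2\sum_{k\in B_K}c_k^2\sin(4\pi k\Delta)=hK^{1-2H}\Delta$$
with $h$ between two positive constants. Moreover, $|\mu|^2\lesssim K^{-2H}$ and $|\nu|^2\lesssim K^{2-2H}\Delta^2$.

Suppose that $\|\Cov(\wh\mu)\|\leq\tau$. The template is independent of the average $\ov\cS$ of the last $N$ vectors $\cS_i$, so
$$\dE\langle\wh\mu,\ov\cS\rangle=\langle\mu,\nu\rangle,\qquad\Var\langle\wh\mu,\ov\cS\rangle\leq\tau|\nu|^2+C\,\frac{|\mu|^2+K\tau}N.$$
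As $\Pi$ does not increase the distance to $\theta$, we get from \eqref{step} that
$$\dE(\theta-t')^2\leq\big((1-\gamma h)^2+C\gamma^2\tau K^{2H}\big)\Delta^2+C\gamma^2\frac{w_\ell}{K^2},
\qquad w_\ell=\frac{K^{2H}+\tau K^{4H+1}}N.$$
We shall check for each template that
\begin{equation}\label{C0}
\tau K^{2H}\leq C_0,
\end{equation}
where $C_0$ does not depend on $\gamma$ or $r$. We can then fix $\gamma$ so small that, for a constant $0<\vartheta<1$,
\begin{equation}\label{contr}
\dE(\theta-t')^2\leq\vartheta\Delta^2+Cw_\ell/K^2.
\end{equation}
We fix $r$ such that $\vartheta^r\leq1/8$.

\subsection{The whole recursion}
The pair $(\ov\cC,\ov\cS)$ which defines $t_0$ has mean $ac_1(\cos2\pi\theta,\sin2\pi\theta)$, whose first coordinate is bounded away from zero. The map defining $t_0$ is bounded, and Lipschitz near this mean. Hence $\dE(\theta-t_0)^2\lesssim1/n\leq w_0$.

Call a step regular if it starts with $|\Delta|\leq1/(16K)$. At the start of each step, let
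$$z=K^2\,\dE\big[\Delta^2\mathbf 1_{\{\text{all earlier steps are regular}\}}\big].$$
By \eqref{contr}, a step replaces $z$ by at most $\vartheta z+Cw_\ell$, and a change of level multiplies it by $4$. The values $z_\ell$ at the start of the levels thus satisfy $z_{\ell+1}\leq z_\ell/2+Cw_\ell$. The sum of all the values of $z$, including the one after the last step, is therefore $O(w)$, where $w=\sum_\ell w_\ell$. Markov's inequality, applied to the first irregular step and to the final value $\wh\theta$, gives
\begin{equation}\label{final}
\dP\big(|\wh\theta-\theta|>y\sqrt w/\ov K\big)\lesssim w+y^{-2}\qquad(y>0).
\end{equation}
If $w$ is below a small constant, the error is thus $O(\sqrt w/\ov K)$ with probability at least $1-1/(8p)$. To bound $w$, we shall use \eqref{sched} and the fact that, for fixed $b>0$,
\begin{equation}\label{geom}
\sum_{\ell\leq\ov\ell}2^{b\ell}(\ov\ell-\ell+1)^4\lesssim\ov K^{\,b}.
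\end{equation}

\subsection{Proof of Theorem \ref{upper}: choice of the template}
Below, $\eta$ is a small constant chosen after $\gamma$, $r$ and $C_1$. Each prescribed value of $\ov K$ is rounded down to a power of two. Constants in bounds of the form $O(\eta)$ do not depend on $\eta$.

\emph{Sketch.} For a vector $s$ of four-wise independent signs and fixed vectors $u$ and $u'$, the product $\langle s,u\rangle\langle s,u'\rangle$ has mean $\langle u,u'\rangle$ and variance at most $2|u|^2|u'|^2$. Thus $\wh\mu$ is unbiased, and
$$\|\Cov(\wh\mu)\|\leq\|\Cov(\ov\cC)\|+\frac2q\dE|\ov\cC|^2\lesssim\frac1N+\frac{K^{-2H}+K/N}q.$$
With $x=K^{2H+1}/N$, we may take $\tau K^{2H}=C_2(1+x)/(q\wedge K)$, where $C_2\geq1$ does not depend on $\gamma$ or $r$. Then
$$\frac{x}{q\wedge K}\leq w_\ell\lesssim\frac{x+x^2}{q\wedge K}.$$
In particular, \eqref{C0} holds with $C_0=2C_2$ as soon as $w\leq1$. Since $1/(q\wedge K)\asymp1/q+1/K$, we obtain from \eqref{geom} that
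$$w\lesssim\frac{\ov x+\ov x^2}{q\wedge\ov K},\qquad\ov x=\ov K^{\,2H+1}/n.$$
We make the following choices.
\begin{itemize}
\item If $H\geq1/2$, take $\ov K=q\wedge\kappa$. Then $w\lesssim\ov K^{\,2H}/n=o(1)$ and $\ov K^2/w\gtrsim n(q\wedge\kappa)^{2-2H}$.
\item If $H<1/2$, take $\ov K=\eta\kappa$. Then $w=O(\eta)$ and $\ov K^2/w\gtrsim\kappa^2(q\wedge\kappa)$.
\item If $H\leq1/4$ and $q>\kappa$, take instead $\ov K=\eta q$. Then $w\lesssim\ov K^{\,2H}/n+\ov K^{\,4H+1}/n^2=o(1)+O(\eta)$ and $\ov K^2/w\gtrsim n^2q^{1-4H}$.
\end{itemize}
By \eqref{final}, these choices attain the error $J(n,q)^{-1/2}$, except possibly when $H\leq1/4$ and the second term of $J(n,q)$ is the larger one.

\emph{Subsample.} Let $H\leq1/4$ and $k_0=(nq)^{1/(4H+1)}$. If $q<n^{4H}$, then $k_0<n$ and
$$k_0^2=nq\,k_0^{1-4H}\leq n^2q\,(q\vee\kappa)^{-4H},$$
so the sketch is enough. If $q\geq n^{4H}$, then $k_0^{2H}\leq\sqrt q$, and we use template (b) with $\ov K=\eta k_0$. Here
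$$\tau\lesssim\frac1{q\wedge N}\lesssim\frac{(\ov\ell-\ell+1)^2}q.$$
By \eqref{geom}, $\tau K^{2H}\lesssim q^{-1/2}=o(1)$, so \eqref{C0} holds. Moreover,
$$w\lesssim\frac{\ov K^{\,2H}}n+\frac{\ov K^{\,4H+1}}{nq}=o(1)+O(\eta).$$
The error is therefore $O(1/k_0)$. Since $J(n,q)\gtrsim J(n,m/\log n)$, we have reached the error in \eqref{up1} in all cases.

\emph{Rounding.} Under the assumptions of \eqref{up2}, use template (c) with $\ov K=\eta m$. There are $O(\log n)$ groups, and they use disjoint observations. We may thus take
$$\tau=\frac{C\log n}N+\frac{K^{-2H-1}}4.$$
Since $\ov K^{\,2H+1}\leq n/\log n$, it follows from \eqref{geom} that $\tau\lesssim K^{-2H-1}$ and $\tau K^{2H}\leq1/4+o(1)$. Hence \eqref{C0} holds and $w\lesssim\ov K^{\,2H}/n=o(1)$. By \eqref{final}, the error is $O(n^{-1/2}m^{H-1})$.

With signs and separators, the unary code of a template has expected length at most
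$$2K+K^{H+1/2}\sqrt K\,\big(\dE|\wh\mu|^2\big)^{1/2}\lesssim K.$$
The expected total length over all the steps is $O(\ov K)=O(\eta m)$. We stop the procedure if a code exceeds $m/(2p)$ bits. For small $\eta$, this has probability at most $1/(16p)$.

\subsection{Proof of Theorem \ref{upper}: the number of bits}\label{bits}
A vector of $K$ four-wise independent signs is generated from a seed of $O(\log(2K))=O(\log n)$ bits, see \cite{AMS}. The vector $\wh\mu$ is never stored explicitly in (a) or (b), since each transition can recompute it from its description. Apart from the unary codes, each curve therefore needs $O(q)$ seeds and real registers.

With probability $1-O(1/n)$, all the $|Y_i|$ are at most $n$, and otherwise we stop. As $K\leq n^2$, all the registers are then bounded by a fixed power of $n$. So are the Lipschitz constants of the output of a step with respect to its running sums and stored pairs. We round the registers after each update to a multiple of $n^{-C_3}$, with $C_3$ a large constant. For a given starting value $t$, this changes the output of a step by at most $n^{-6}$. For template (c), this holds after coupling the exact and the computed random integers, which can be made to agree except with probability $O(1/n)$.

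We include these failure events, whose total probability is $o(1)$, in the indicator which defines $z$. The right-hand side of \eqref{contr} then increases by $O(n^{-6})$, which is absorbed in $Cw_\ell/K^2$ because $w_\ell/K^2\geq n^{-5}$. Rounding does not affect the bound on $t_0$ either.

Each register now has $O(\log n)$ bits. For $C_1$ large, the seeds and registers of all the curves fit in $m/2$ bits, and the unary codes fit in the other half. The total failure probability is at most $1/8+1/16+o(1)<1/4$, which proves Theorem \ref{upper}. \qed

\section{APPENDIX}

Let $f$ be given by \eqref{prior}. The variable $K^{2H}\sum_{k\in B_K}c_k^2$ is almost surely positive, with mean $1$ and variance $2/K$. By Chebyshev's inequality and the Borel-Cantelli lemma, it tends to $1$ almost surely along the powers of two. It is therefore almost surely bounded above and away from zero.

The trigonometric polynomial $f_K=\sum_{k\in B_K}c_k\varphi_k$ has degree less than $2K$ and pointwise variance at most $2K^{-2H}$. By Bernstein's inequality for the derivative, $\sup|f_K|$ is at most twice the maximum of $|f_K|$ over a regular grid of $O(K)$ points. Hence $\dE[\sup|f_K|]\leq CK^{-H}\sqrt{\log(2K)}$. This is summable over $K$, so $f$ is almost surely continuous and bounded.

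Consequently, $f$ satisfies $(\cH_2)$ for some almost surely finite $A$, whose law depends only on $H$. There is thus a constant $A_0(H)$ such that $(\cH_2)$ holds with probability at least $9/10$ for every $A\geq A_0(H)$.

\end{document}
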